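\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}

\title{Estimability of Sharp Bounds under\\Selectively Incomplete Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Some sharp bounds that combine marginal distributions with selectively incomplete records have no uniformly consistent estimator. I determine which bounds have one, for every bounded Borel score, any number of outcomes, and any set of observation patterns. Given $n$ records and $n$ auxiliary draws from each marginal, the minimax error converges to exactly one half of a combinatorial margin of the score. For an event, either a polynomial rate is attainable or no estimator has smaller worst-case error than the constant $1/2$. When the marginals are known and records contain at most $m$ outcomes, the minimax rate for the sharp Fr\'echet--Hoeffding bounds at a fixed threshold is $\min\{1,m/\sqrt n\}$, whatever the total number of outcomes.
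\end{abstract}

\section{Introduction}

Panels with attrition, split questionnaires, and trials with self-selected treatment reveal only part of each unit's outcome vector. A refreshment sample or a randomized arm often supplies the marginal distributions. \citet{Tabri2026} characterizes the sharp bounds that these two sources place on a joint parameter when selection is unrestricted, and solves the problem explicitly for the Fr\'echet--Hoeffding (FH) bounds. That analysis takes the population laws as given and leaves sampling uncertainty open. Which sharp bounds can be estimated from data, and how large must the sample be?

Existing answers concern particular parameters or provide sufficient conditions. \citet{FanPark2010} treat the distribution of a treatment effect. \citet{Cheng2026} and \citet{Semenova2026} obtain asymptotic normality for classes of causal bounds under regularity conditions. The dual methods of \citet{Ji2023} and \citet{Voronin2025} control one side of the error very generally, while the other side depends on how well the dual problem can be approximated. For transport between two marginals, \citet{Hundrieser2024} bound the error of the empirical value for continuous costs by the entropy of the dual potentials. \citet{NilesWeed2022} and \citet{Manole2024} prove minimax lower bounds for Wasserstein and smooth costs. To my knowledge, no necessary and sufficient condition has been given for three or more marginals, or for selectively incomplete records.

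I give such a condition, in the spirit of the characterizations of uniform convergence by \citet{VC1971} and \citet{Alon1997}. Take a table of $N$ completed records, split each row into its recorded part and its missing cells, and put a price on every piece. Let $\eta(N)$ be the largest profit that all the original rows can earn while no row assembled from pieces of pairwise different rows earns any. For a score with values in $[0,1]$ and $d$ outcomes, let $\cE_n$ be the minimax absolute error for the sharp upper bound, given $n$ records and $n$ independent draws from each marginal. The main result is that, for an absolute constant $C$ and all $n\geq1$ and $N\geq2$,
\[
\frac{\eta(N)}2-Cd^2\Bigl(\frac{n\log^2N}{N}\Bigr)^{1/4}
\leq\cE_n\leq
\frac{\eta(N)}2+Cd^2\Bigl(\frac Nn\Bigr)^{1/3}.
\]
Thus $\cE_n$ converges to half the limit of $\eta(N)$, and the bound is uniformly estimable exactly when that limit is zero. The same criterion holds with known marginals if complete records are among the permitted patterns. Multimarginal optimal transport is the case in which nothing is recorded.

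The upper estimate uses no uniform law of large numbers. I price each piece by its expected marginal value in a Poisson sample. A variance identity shows that pieces from independent rows interact weakly, so any substantial bias produces a table with a large margin. The missing values are never sampled, and I recover their contribution by a signed resampling scheme that does not increase variance.

I then specialize to events and monotone scores. The upper bound for an event is either estimable at a polynomial rate or has minimax error $1/2$ at every sample size, and recording one more outcome can move it from the first case to the second. Coordinatewise monotone scores of real outcomes have error $O(d/\sqrt n)$. For the FH bounds at a fixed threshold, with known marginals and at most $m$ outcomes per record, the minimax rate is $\min\{1,m/\sqrt n\}$. An explicit confidence interval attains this rate with no dependence on $d$ or on the number of patterns.

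Section~\ref{sec:setup} describes the sampling model, and Section~\ref{sec:main} states the characterization. Section~\ref{sec:events} treats events and the FH bounds. Section~\ref{sec:discussion} examines the role of the design, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Sampling model and packing representation}\label{sec:setup}

Let $d\geq2$, $k=d+1$, and $[d]=\{1,\ldots,d\}$. Let $\cX=\prod_j\cX_j$ be a product of Polish spaces. The total mass of a measure $\nu$ is $|\nu|$, and $C$ denotes an absolute constant that may change between occurrences.

A \emph{design} is a nonempty family $\cT$ of subsets of $[d]$. A \emph{population} is any law of a pair $(S,X)$ in $\cT\times\cX$, where $S$ is the set of recorded coordinates. It determines the law $P$ of the record $O=(S,X_S)$ and the marginals $F=(F_1,\ldots,F_d)$ of $X$. These in turn determine the residual measures
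\[
R_j(B)=\Pp(j\notin S,\ X_j\in B)=F_j(B)-\Pp(j\in S,\ X_j\in B).
\]
Fix a Borel score $c:\cX\to[0,1]$. The sharp upper bound $U=U(P,F)$ is the supremum of $\E[c(X)]$ over populations that generate $(P,F)$. Results for the lower bound follow on replacing $c$ by $1-c$.

The data are $n$ records $O_i\sim P$ and, for each $j$, $n$ auxiliary draws $Z_{ij}\sim F_j$, all independent. The minimax errors with sampled and with known marginals are
\[
\cE_n=\inf_{\widehat U}\ \sup_{(P,F)}\E|\widehat U-U|,
\qquad
\cE_n^\circ=\sup_F\ \inf_{\widehat U}\ \sup_P\E|\widehat U-U|.
\]
The pairs $(P,F)$ range over those generated by populations. Clearly $\cE_n^\circ\leq\cE_n\leq1/2$.

Call $(T,x)\in\cT\times\cX$ a \emph{row}. Its \emph{pieces} are the record $(T,x_T)$ and the \emph{cells} $(j,x_j)$ for $j\notin T$, so there are at most $k$ of them. Let $\cZ$ be the disjoint union of the record space and the spaces $\cX_j$. For a finite measure $\pi$ on rows, let $\partial\pi$ be the measure on $\cZ$ that counts their pieces. For a finite measure $\nu$ on $\cZ$, define
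\[
V(\nu)=\sup\Bigl\{\int c\,\mathrm d\pi:\ \partial\pi\leq\nu\Bigr\}.
\]
This positively homogeneous function extends the transport problem of \citet{Tabri2026} to stocks of pieces that need not fit together exactly.

\begin{proposition}[Packing representation]\label{prop:pack}
The function $V$ has the following properties.
\begin{enumerate}
\item[(a)] $U(P,F)=V(P+\sum_jR_j)$.
\item[(b)] $V(\nu)+V(\nu')\leq V(\nu+\nu')\leq V(\nu)+|\nu'|$.
\item[(c)] If $\Pi$ is a finite point process on $\cZ$ with finite mean measure $\nu$, then $V(\Pi)$ is measurable and $\E[V(\Pi)]\leq V(\nu)$.
\end{enumerate}
\end{proposition}

\section{Recombination margins and minimax error}\label{sec:main}

A \emph{table} is a list of rows $(T_i,x^i)$, $i=1,\ldots,N$. A \emph{recombination} takes the record of some row $i_0$ and, for each $j\notin T_{i_0}$, the $j$th cell of some row $i_j$ with $j\notin T_{i_j}$. It is \emph{rainbow} if $i_0$ and these $i_j$ are pairwise distinct. A row with $T_i=[d]$ is itself a rainbow recombination.

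Assign a nonnegative price to every piece of every listed row. The \emph{surplus} of a row or recombination is its score minus the prices of its pieces. The table has \emph{margin} $\varepsilon>0$ if the prices can be chosen so that
\begin{equation}\label{eq:margin}
\begin{gathered}
\text{every listed row has surplus at least }\varepsilon,\text{ and}\\
\text{every rainbow recombination has surplus at most }0.
\end{gathered}
\end{equation}
Let $\eta(N)$ be the supremum of the margins of tables with $N$ rows, or zero if no such table has a positive margin. Deleting rows preserves \eqref{eq:margin}, so $\eta(N)$ decreases to a limit $\eta_\infty\in[0,1]$. These numbers depend only on the score and the design.

For a single pattern with one missing coordinate, a table satisfying \eqref{eq:margin} is a strictly cyclically monotone set, a familiar object in two-marginal transport. With three or more pieces, \eqref{eq:margin} leaves unrestricted the recombinations that keep only some pieces of a row together.

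\begin{theorem}[Minimax error of a sharp bound]\label{thm:main}
For every design, every Borel score $c:\cX\to[0,1]$, and all integers $n\geq1$ and $N\geq2$,
\begin{equation}\label{eq:main}
\frac{\eta(N)}2-Cd^2\Bigl(\frac{n\log^2N}{N}\Bigr)^{1/4}
\leq\cE_n\leq
\frac{\eta(N)}2+Cd^2\Bigl(\frac Nn\Bigr)^{1/3}.
\end{equation}
In particular, $\cE_n\geq\eta_\infty/2$ for every $n$, and $\cE_n\to\eta_\infty/2$.
\end{theorem}

To express the theorem in sample sizes, let $N_\varepsilon$ be the largest $N$ with $\eta(N)>2\varepsilon$, and suppose $2\leq N_\varepsilon<\infty$. For $0<\gamma<\varepsilon$, error $\varepsilon+\gamma$ is attainable with $(Cd^2/\gamma)^3N_\varepsilon$ observations. Error $\varepsilon-\gamma$ requires at least $(\gamma/(Cd^2))^4N_\varepsilon/\log^2N_\varepsilon$ observations. Thus $N_\varepsilon$ plays the role of a dimension.

\begin{corollary}[Uniform estimability]\label{cor:iff}
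With sampled marginals, a uniformly consistent estimator of $U$ exists if and only if $\eta_\infty=0$. This holds for $\cT$ if and only if it holds for each one-pattern design $\{T\}$ with $T\in\cT$. If $[d]\in\cT$, then
\[
\cE_n^\circ\geq\eta_\infty^2/(8k^2)\qquad\text{for all }n,
\]
so the same criterion applies with known marginals.
\end{corollary}

The central step toward the upper estimate bounds the loss from sampling the pieces separately.

\begin{proposition}[Loss from separate sampling]\label{prop:bias}
Let $\nu$ be a finite measure on $\cZ$ that gives the records mass one. Let $\Pi_t$ be a Poisson process with intensity $t\nu$. For all $t>0$ and $N\geq1$,
\[
0\leq V(\nu)-\frac{\E[V(\Pi_t)]}{t}\leq\eta(N)+8\sqrt{k^3N/t}.
\]
\end{proposition}

The data do not provide a sample from $R_j$, which is a difference of two observable measures. The estimator therefore resamples with signed weights. Fix $\lambda\in(0,1]$, and put $\tau=\lambda/(27k)$ and $t=n\tau$. Adjoin to $\cZ$ a point $\ast$ that stands for drawing nothing, and set
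\[
\xi_i=\delta_{O_i}+(1+\lambda)\sum_{j=1}^d\delta_{(j,Z_{ij})}-\sum_{j\in S_i}\delta_{(j,X_{ij})},
\qquad
\kappa_i=\bigl(1-\tau\xi_i(\cZ)\bigr)\delta_\ast+\tau\xi_i .
\]
Each $\kappa_i$ is a finitely supported signed measure of total mass one. Define
\begin{equation}\label{eq:est}
\widehat U_\lambda=\frac1t\int V\Bigl(\sum_{i:z_i\neq\ast}\delta_{z_i}\Bigr)\,
\kappa_1(\mathrm dz_1)\cdots\kappa_n(\mathrm dz_n).
\end{equation}
For $N\leq n$, the estimator $\widehat U_\lambda+\eta(N)/2$ with $\lambda=(N/n)^{1/3}$ attains the upper estimate in \eqref{eq:main}. The proof also shows that $\widehat U_\lambda$ with $\lambda=n^{-1/2}$ is uniformly consistent whenever $\eta_\infty=0$. That choice requires no knowledge of the margins.

\section{Event probabilities and Fr\'echet--Hoeffding bounds}\label{sec:events}

For an indicator score the prices can be dropped. Let $E\subseteq\cX$ be Borel. A list of points $x^1,\ldots,x^N\in E$ is \emph{$T$-isolated} if no rainbow recombination of the rows $(T,x^i)$ lies in $E$.

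\begin{corollary}[Dichotomy for events]\label{cor:event}
Let $c=\ind_E$. If some $T\in\cT$ has arbitrarily long $T$-isolated lists, then $\cE_n=1/2$ for every $n$. Otherwise $\cE_n=O(n^{-1/(d+4)})$, with a constant that depends only on $d$ and the length of the longest isolated list.
\end{corollary}

For example, suppose two potential outcomes take values in $\R^2$ and are never recorded together. Let $E$ be the event that treatment weakly improves both components. The points whose two outcomes both equal $(i,-i)$ form arbitrarily long isolated lists. No estimator of the sharp upper bound on $\Pp(E)$ then improves on the constant $1/2$ in the worst case.

Monotone scores of scalar outcomes behave much better. They include counting measures of poverty and the probability that a sum or difference exceeds a threshold.

\begin{theorem}[Monotone scores]\label{thm:mono}
Let $\cX=\R^d$, and suppose that, for each $j$, the Borel score $c:\cX\to[0,1]$ is either nondecreasing or nonincreasing in $x_j$. Then $\cE_n\leq Cd/\sqrt n$ for every design. Suppose also that $c$ is an indicator that depends on every coordinate, and that $\cT$ contains all patterns with at least $d-1$ elements. Then $\cE_n^\circ\geq C^{-1}\min\{1,d/\sqrt n\}$.
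\end{theorem}

For the FH bounds with known marginals, the length of a record replaces $d$. Fix $x\in\R^d$, and put $D_j=\ind\{X_j\leq x_j\}$, $q_j=\E[D_j]$, and $e=\prod_{j\in S}D_j$. For $\beta\in\R_+^d$ and $J\subseteq[d]$, define the observable functions
\[
\psi_\beta=e\Bigl(1-\sum_{j\notin S}\beta_j\Bigr)_+-\sum_{j\in S}\beta_jD_j,
\qquad
\chi_J=e\ind\{S^c\subseteq J\}+\sum_{j\in S\cap J}(1-D_j).
\]
\citet[Theorem~4.1]{Tabri2026} shows that the sharp bounds on $\Pp(X\leq x)$ are attained and equal
\begin{equation}\label{eq:FH}
\overline H=\min_{\beta\geq0}\{\beta\cdot q+\E[\psi_\beta]\},
\qquad
\underline H=\max_{J}\Bigl\{\E[\chi_J]-\sum_{j\in J}(1-q_j)\Bigr\}.
\end{equation}
Write $\E_n$ for the sample mean. Let $\mathcal B=\{\beta\in[0,1]^d:\sum_j\beta_j\leq m+1\}$. Let $\mathcal J$ consist of the sets $J$ that contain $S_i^c$ for some sampled record with $e_i=1$. Define
\[
\widehat H^+=\min_{\beta\in\mathcal B}\{\beta\cdot q+\E_n[\psi_\beta]\},
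\qquad
\widehat H^-=0\vee\max_{J\in\mathcal J}\Bigl\{\E_n[\chi_J]-\sum_{j\in J}(1-q_j)\Bigr\},
\]
with $\widehat H^-=0$ if $\mathcal J$ is empty. Both are defined even when the empirical record law is incompatible with the known marginals.

\begin{theorem}[Dimension-free FH inference]\label{thm:FH}
Let the marginals be known, let $1\leq m\leq d$, and let $\cT$ consist of all patterns with at most $m$ elements. At each fixed $x$ and in every population,
\[
\max\bigl\{\E|\widehat H^+-\overline H|,\ \E|\widehat H^--\underline H|\bigr\}\leq\frac{2m+1}{\sqrt n}.
\]
For $\alpha\in(0,1)$, the interval $[\widehat H^--w,\widehat H^++w]$ with
\[
w=\frac{m+1}{\sqrt n}\Bigl(\frac32+\sqrt{\tfrac12\log(2/\alpha)}\Bigr)
\]
contains $[\underline H,\overline H]$ with probability at least $1-\alpha$. For each endpoint, the minimax error with known marginals is at least $C^{-1}\min\{1,m/\sqrt n\}$.
\end{theorem}

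The case $m=1$ covers self-selection among any number of treatments whose marginal outcome laws are known. The theorem requires neither a unique optimizer nor a lower bound on the pattern probabilities.

\section{Discussion: observation designs and estimability}\label{sec:discussion}

\citet{Tabri2026} shows that recording an additional coordinate cannot widen the identified interval. Estimability has no such monotonicity. Moreover, an estimable event bound need not have a root-$n$ rate.

\begin{proposition}[Effects of three or more outcomes]\label{prop:ex}
Let every $\cX_j$ be $[0,1]$.
\begin{enumerate}
\item[(a)] Let $d=3$ and $E=\{x_1\neq x_2\}\cup\{x_1=x_3\}$. If every pattern has at most one element, then $\cE_n\to0$ for $c=\ind_E$. If $\{1,2\}\in\cT$, then $\cE_n=1/2$ for all $n$.
\item[(b)] Let $d\geq6$, and let every pattern have at most one element. There is a Borel event for which
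\[
n^{-1/(d-5)-o(1)}\leq\cE_n=O(n^{-1/(d+4)}).
\]
\end{enumerate}
\end{proposition}

Part (b) shows that the exponent in Corollary~\ref{cor:event} has the right asymptotic dependence on $d$. Part (a) shows that the criterion cannot be found by treating one coordinate against all the others as a two-marginal problem. That reduction keeps $x_1$ and $x_2$ together, whereas single-outcome records allow them to be recombined. Freezing all but two coordinates also fails. Every such slice of $\{x_1=x_2=x_3\}$ is a single point, yet this event has arbitrarily long isolated lists for every incomplete pattern.

Three limitations remain. First, Theorem~\ref{thm:main} gives the exact limiting error and a nearly linear dependence on $N_\varepsilon$, but it does not determine the exact polynomial rate for a general score. Second, \eqref{eq:est} is a sum of exponentially many linear-program values, and I make no computational claim for it. Third, with known marginals and no complete records, I prove only that $\eta_\infty=0$ is sufficient. It is not always necessary there, since nothing is left to estimate when $\cT=\{\varnothing\}$.

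\section{Conclusion}\label{sec:conclusion}

With sampled marginals, the margins of finite tables decide whether the sharp bound for a bounded score can be estimated uniformly. Half their limit is the error that no sample removes. The criterion depends on which outcomes are recorded together. With known marginals, the FH bounds at a fixed threshold admit finite-sample inference whose precision depends only on the number and length of the records.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
(a) Put $\nu=P+\sum_jR_j$. The populations that generate $(P,F)$ are exactly the measures $\pi$ with $\partial\pi=\nu$. Suppose only that $\partial\pi\leq\nu$. For each $j$, the unused mass of $j$th cells equals the unused mass of records that omit $j$. Fill the unused records with independent draws from the normalized unused cell measures. This extends $\pi$ to a population, and the objective does not fall because $c\geq0$.

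(b) Adding feasible measures gives the first inequality. For the second, let $\partial\pi\leq\nu+\nu'$ and $f=\mathrm d\nu/\mathrm d(\nu+\nu')\in[0,1]$. Obtain $\pi'$ from $\pi$ by weighting each row with the product of $f$ over its pieces. Then $\partial\pi'\leq f\,\partial\pi\leq\nu$, and
$|\pi|-|\pi'|\leq\int(1-f)\,\mathrm d(\partial\pi)\leq|\nu'|$.

(c) The value $V(\sum_i\delta_{z_i})$ is that of a finite linear program. It has one variable for each set of indices whose pieces form a row, and unit capacity for each index. Its feasible polytope depends only on the pattern or coordinate label of each $z_i$, and its objective is Borel. Choosing the first optimal vertex therefore gives a measurable optimizer. The mean of this optimizer is feasible for $\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The first inequality is Proposition~\ref{prop:pack}(c).

\emph{Prices and interactions.}
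Write $\Delta_zf(\Pi)=f(\Pi+\delta_z)-f(\Pi)$, and define the symmetric functions
\[
h(z_1,\ldots,z_s)=\E[\Delta_{z_1}\cdots\Delta_{z_s}V(\Pi_t)].
\]
By Proposition~\ref{prop:pack}(b), $\Delta_zV\in[0,1]$. Use $h(z)$ as the price of $z$, and let $\sigma$ be the resulting surplus of a row. For a row $(T,x)$ with pieces $z_1,\ldots,z_l$, superadditivity and inclusion--exclusion give
\[
c(x)\leq\E\Bigl[V\Bigl(\Pi_t+\sum_a\delta_{z_a}\Bigr)-V(\Pi_t)\Bigr]
=\sum_{\varnothing\neq I\subseteq[l]}h(z_I).
\]
Hence
\begin{equation}\label{eq:inter}
\sigma(T,x)\leq\sum_{a=1}^l\ \sum_{\varnothing\neq J\subseteq\{a+1,\ldots,l\}}h(z_a,z_J).
\end{equation}
The Fock-space identity \citep[Theorem~1.1]{LastPenrose2011} states that, for square-integrable $f(\Pi_t)$,
\[
\Var f(\Pi_t)=\sum_{s\geq1}\frac{t^s}{s!}\int\bigl(\E[\Delta_{z_1}\cdots\Delta_{z_s}f(\Pi_t)]\bigr)^2\,\mathrm d\nu^s .
\]
Taking $f=\Delta_zV$ yields, for every $z$,
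\begin{equation}\label{eq:fock}
\sum_{s\geq1}\frac{t^s}{s!}\int h(z,z_1,\ldots,z_s)^2\,\mathrm d\nu^s\leq\frac14 .
\end{equation}

\emph{Extracting a table.}
Fix $\pi$ with $\partial\pi\leq\nu$. Each row has one record, so $|\pi|\leq1$. Put $K=4k^3N/t$. I claim that
\begin{equation}\label{eq:tail}
\pi\{\sigma>\eta(N)+\gamma\}\leq K/\gamma^2,\qquad 0<\gamma\leq1 .
\end{equation}
Suppose instead that this set has mass $\alpha>K/\gamma^2$. Then
$\rho:=2kN/(\alpha t)<\gamma^2/(2k^2)<1$.
Draw $2N$ independent rows from the normalized restriction of $\pi$ to the set. The mean piece measure of each draw is at most $\nu/\alpha$.

For a piece $z$ of row $i$, put
\[
Q(z)=\sum_{s=1}^{k-1}k^s\sum_{|J|=s}h(z,J)^2,
\]
where $J$ ranges over sets of $s$ pieces taken from $s$ distinct rows other than $i$. By independence and \eqref{eq:fock},
\[
\E[Q(z)\mid\text{row }i]
\leq\sum_{s\geq1}\frac{(2kN/\alpha)^s}{s!}\int h(z,z_1,\ldots,z_s)^2\,\mathrm d\nu^s
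\leq\frac\rho4 .
\]
Raise the price of each piece $z$ by $\sqrt{2Q(z)}$. For a rainbow recombination, the Cauchy--Schwarz inequality bounds the $a$th inner sum in \eqref{eq:inter} by
\[
\bigl((1+1/k)^{k-1}-1\bigr)^{1/2}Q(z_a)^{1/2}\leq\sqrt{2Q(z_a)}.
\]
All rainbow surpluses are therefore nonpositive at the new prices.

The expected price increase of a listed row is at most $k\sqrt{\rho/2}<\gamma/2$. By Markov's inequality, the increase is at most $\gamma$ with probability at least $1/2$. Some realization thus has $N$ rows whose increases are all at most $\gamma$. These rows form a table with margin strictly greater than $\eta(N)$. This contradiction proves \eqref{eq:tail}.

\emph{Integration.}
Let $v(t)=\E[V(\Pi_t)]$. Differentiating its Poisson series term by term gives $v'(t)=\int h(z)\,\nu(\mathrm dz)$. Prices are nonnegative, $\partial\pi\leq\nu$, and $\sigma\leq1$. Hence \eqref{eq:tail} implies
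\[
\int c\,\mathrm d\pi-v'(t)\leq\int\sigma\,\mathrm d\pi
\leq\eta(N)+\int_0^\infty\min\{1,K/\gamma^2\}\,\mathrm d\gamma
=\eta(N)+4\sqrt{k^3N/t}.
\]
Take the supremum over $\pi$ and integrate in $t$, using $v(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper estimate: signed resampling.}
The mean of $\xi_i$ is the nonnegative measure $\nu_\lambda=P+\sum_j(R_j+\lambda F_j)$. It has mass at most $2k$, and Proposition~\ref{prop:pack} gives
\begin{equation}\label{eq:slack}
U\leq V(\nu_\lambda)\leq U+\lambda d .
\end{equation}
The mean $\kappa=(1-\tau|\nu_\lambda|)\delta_\ast+\tau\nu_\lambda$ of $\kappa_i$ is a probability measure with $\kappa\{\ast\}\geq1/2$.

Let $\bar\xi_i$ be $\xi_i$ with its minus sign replaced by a plus sign. Then $|\bar\xi_i|\leq3k$ and $\E[\bar\xi_i]\leq P+3\sum_jF_j\leq(3/\lambda)\nu_\lambda$. For bounded $g$,
\[
\int g\,\mathrm d\kappa_i=g(\ast)+\tau\int(g-g(\ast))\,\mathrm d\xi_i .
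\]
The Cauchy--Schwarz inequality and $\tau=\lambda/(27k)$ give
\[
\Var\Bigl(\int g\,\mathrm d\kappa_i\Bigr)
\leq\frac{9k\tau^2}{\lambda}\int(g-g(\ast))^2\,\mathrm d\nu_\lambda
=\frac13\int(g-g(\ast))^2\,\mathrm d\kappa\leq\Var_\kappa(g).
\]
The last step uses $(g(\ast)-\int g\,\mathrm d\kappa)^2\leq\Var_\kappa(g)/\kappa\{\ast\}$. Thus integration against $\kappa_i$ preserves means and does not increase second moments.

Let $f(z_1,\ldots,z_n)$ be the integrand in \eqref{eq:est}. Apply the last conclusion to one variable at a time, conditionally on the others. This gives
\[
\E[t\widehat U_\lambda]=\int f\,\mathrm d\kappa^n,
\qquad
\Var(t\widehat U_\lambda)\leq\Var_{\kappa^n}(f)\leq n\tau|\nu_\lambda|\leq2kt .
\]
The second inequality is the Efron--Stein inequality: replacing $z_i$ by $\ast$ changes $f$ by at most $\ind\{z_i\neq\ast\}$.

Let $\Pi_t$ have intensity $t\nu_\lambda$. The number of pieces drawn under $\kappa^n$ and the number in $\Pi_t$ have the same mean, and each has variance at most $2kt$. Drawing both from one independent sequence of pieces shows that
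$|\int f\,\mathrm d\kappa^n-\E[V(\Pi_t)]|\leq2\sqrt{2kt}$. Therefore
\[
\E\bigl|\widehat U_\lambda-t^{-1}\E[V(\Pi_t)]\bigr|\leq3\sqrt{2k/t}.
\]
By Proposition~\ref{prop:bias} and \eqref{eq:slack}, $t^{-1}\E[V(\Pi_t)]$ lies between $U-\eta(N)-8\sqrt{k^3N/t}$ and $U+\lambda d$. Consequently, for every $N$,
\[
\E\Bigl|\widehat U_\lambda+\frac{\eta(N)}2-U\Bigr|
\leq\frac{\eta(N)}2+\lambda d+Cd^2\sqrt{\frac{N}{\lambda n}} .
\]
For $N\leq n$, take $\lambda=(N/n)^{1/3}$. For $N>n$, the upper estimate follows from $\cE_n\leq1/2$. The same display gives the consistency claim for $\lambda=n^{-1/2}$ on letting $n\to\infty$ and then $N\to\infty$.

\emph{Lower estimate: populations built from a table.}
Assume $\eta(N)>0$, and fix a table of $N$ rows with margin $\varepsilon$. Label the pieces of row $i$ by $a\in\{0\}\cup T_i^c$, where $0$ denotes the record. Let $p_{ia}$ be their prices, and put $\bar p=N^{-1}\sum_{i,a}p_{ia}$. Write $I_j=\{i:j\notin T_i\}$ and $N_j=|I_j|$.

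Consider weights $w_{i0}=1$ and $w_{ij}\geq0$ with $\sum_{i\in I_j}w_{ij}=N_j$. Draw a record uniformly from the table. Fill each missing coordinate $j$ independently, using $x^i_j$ with probability $w_{ij}/N_j$. In this population, piece $(i,a)$ has mass $w_{ia}/N$. Its sharp bound $U(w)$ satisfies
\begin{equation}\label{eq:sandwich}
\bar p+\varepsilon-\frac1N\sum_{i,a}(1-w_{ia})_+
\leq U(w)\leq
\frac1N\sum_{i,a}p_{ia}w_{ia}+\frac1N\sum_i\sum_{a<b}\min\{w_{ia},w_{ib}\}.
\end{equation}
For the left inequality, pack row $i$ with mass $\min_aw_{ia}/N$. For the right inequality, view any compatible population as a law on recombinations, assigning labels at random in proportion to mass when pieces coincide in value. Its expected total price is the first sum. Positive surplus is at most one and requires two pieces of the same row. The second sum bounds the probability of that event.

\emph{Two laws with matching moments.}
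I use moment matching, as in \citet{Valiant2011} and \citet{WuYang2016}. The size-biasing step comes from the latter. Put
\[
\theta=(n\log^2N/N)^{1/4},\qquad L=\lceil\log N\rceil,\qquad B=1+L^2/\theta^2 .
\]
The estimate is trivial unless $\theta$ is below a small absolute constant, so assume that it is. Then $N$ exceeds any prescribed absolute constant, and
\begin{equation}\label{eq:B}
nB/N\leq C\theta^2 .
\end{equation}
I construct variables $W^0,W^1\in[0,B]$ with mean one and equal moments through order $L$ such that
\begin{equation}\label{eq:priors}
\Pp(W^0\neq0)\leq\theta,\qquad\Pp(W^1\neq1)\leq7\theta .
\end{equation}

Let $G(u)=u(1-u)\prod_{r=1}^L(1-\theta u/r^2)$, and give each root $u$ the signed mass $\omega(u)=1/G'(u)$. Lagrange interpolation gives $\sum_u\omega(u)u^l=0$ for $0\leq l\leq L$. Here $\omega(0)=1$ and $\omega(1)<0$. For $1\leq i\leq L$,
\[
\prod_{r\leq L,\ r\neq i}\Bigl|1-\frac{i^2}{r^2}\Bigr|=\frac{(L-i)!\,(L+i)!}{2(L!)^2}\geq\frac12 .
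\]
At the root $u_i=i^2/\theta$, it follows that $|\omega(u_i)|\leq2/(u_i-1)\leq4\theta/i^2$. The positive and negative parts of $\omega$ thus have a common mass in $[1,1+7\theta]$.

Normalize these two parts to be the laws of $Y^1$ and $Y^0$, respectively. Their moments agree through order $L$, with $Y^0\geq1$ and $\Pp(Y^1=0)\geq1-7\theta$. Let $W^a$ equal $y\geq1$ with probability $\Pp(1+Y^a/\theta=y)/y$, and let it equal zero otherwise. Then $\E[(W^a)^l]=\E[(1+Y^a/\theta)^{l-1}]$ for $l\geq1$. The required moment identities and \eqref{eq:priors} follow.

\emph{Separation of the bounds.}
Call $j$ \emph{heavy} if $N_j\geq\theta N$, and \emph{light} otherwise. Define a prior for each $a\in\{0,1\}$ as follows. For light $j$, set $w_{ij}=1$. For heavy $j$, draw independent copies $W_{ij}$ of $W^a$ for $i\in I_j$, and let $\Sigma_j$ be their sum. Set $w_{ij}=N_jW_{ij}/\Sigma_j$, or $w_{ij}=1$ if $\Sigma_j=0$. Different columns are independent, and $\E[w_{ij}]=1$ by exchangeability.

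Since $\Var(W^a)\leq B$, inequality \eqref{eq:B} gives, for heavy $j$,
\begin{equation}\label{eq:norm}
\frac1N\E\sum_{i\in I_j}|w_{ij}-W_{ij}|=\frac{\E|\Sigma_j-N_j|}{N}\leq C\theta,
\qquad
\Pp(\Sigma_j<N_j/2)\leq\frac{4B}{\theta N}\leq C\theta .
\end{equation}
Under prior $1$, \eqref{eq:sandwich}, \eqref{eq:priors}, and \eqref{eq:norm} give $\E_1[U(w)]\geq\bar p+\varepsilon-Cd\theta$.

Under prior $0$, pair a cell in a heavy column $j$ with another piece $b$ of its row. By independence,
\[
\E_0[\min\{w_{ij},w_{ib}\}]\leq\Pp_0(w_{ij}\neq0)\,\E_0[w_{ib}]\leq C\theta .
\]
Every remaining pair includes one of at most $d\theta N$ cells in light columns, each of weight one. Hence $\E_0[U(w)]\leq\bar p+Cd^2\theta$, and
\begin{equation}\label{eq:gap}
\E_1[U(w)]-\E_0[U(w)]\geq\varepsilon-Cd^2\theta .
\end{equation}

\emph{Indistinguishability.}
The record law does not depend on $w$. The auxiliary samples can be generated by a fixed rule from $n$ independent indices with law $(w_{ij}/N_j)_{i\in I_j}$ for each heavy $j$.

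Suppose one observes instead independent Poisson counts with means $sW_{ij}$, where $s=4n/(\theta^2N)$. Given their total in column $j$, the counted indices listed in random order are independent draws from the required law. If $\Sigma_j\geq N_j/2$, this total has mean at least $2n/\theta$. By Chebyshev's inequality, it is then below $n$ with probability at most $2\theta$. With \eqref{eq:norm}, one rule therefore simulates the data from the counts under either prior, with total variation error at most $Cd\theta$.

The counts are independent under each prior, and $sB\leq C$ by \eqref{eq:B}. Expand $e^{-sW}(sW)^r/r!$ in powers of $W$ and use the matching moments. The two laws of one count differ in total variation by at most
\[
\sum_{r+l>L}\frac{(sB)^{r+l}}{r!\,l!}=\sum_{u>L}\frac{(2sB)^u}{u!}\leq N^{-2},
\]
because $N$ is large. There are at most $dN$ counts. The two mixture laws of the data are thus within $Cd\theta$ in total variation.

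An estimator may be clipped to $[0,1]$. If its worst-case error is $r$, then
$\E_1[U(w)]-\E_0[U(w)]\leq2r+Cd\theta$. Combine this with \eqref{eq:gap} and let $\varepsilon\uparrow\eta(N)$ to obtain the lower estimate.

Finally, let $N\to\infty$ in the lower estimate with $n$ fixed. In the upper estimate, let $n\to\infty$ and then $N\to\infty$. This proves the last two claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The first claim follows from Theorem~\ref{thm:main}. Every table for $\{T\}$ is a table for $\cT$, and every table with $N$ rows has at least $N/|\cT|$ rows with a common pattern. Thus $\eta_\infty$ is the maximum of its one-pattern values, which proves the second claim.

Suppose $[d]\in\cT$ and $0<\varepsilon<\eta_\infty$. Put $\theta=1/\lceil k^2/\varepsilon\rceil$. Take a table with margin $\varepsilon$, a common pattern $T$, and $N$ rows, where $N$ is large and $\theta N$ is an integer. Under prior $1$, all weights equal one. Under prior $0$, independently for each $j\notin T$, let $w_{ij}=1/\theta$ on a uniformly chosen set of $\theta N$ rows and zero elsewhere. By \eqref{eq:sandwich}, the mean of $U(w)$ is larger under prior $1$ by at least $\varepsilon-\binom k2\theta\geq\varepsilon/2$.

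Give the population associated with $w$ mass $\theta$, and give mass $1-\theta$ to complete records. In these records set $X_T=x^1_T$ and, independently for each $j\notin T$, choose $x^i_j$ with probability $(1-\theta w_{ij})/((1-\theta)N)$. The marginals of the mixture do not depend on $w$.

The sharp bound is $\theta U(w)$ plus the contribution of the complete records. That contribution is affine in each column of $w$, so it has the same mean under both priors. The mean bounds therefore differ by at least $\theta\varepsilon/2\geq\varepsilon^2/(4k^2)$.

For fixed $n$, the indices drawn for complete records within each column are distinct with probability tending to one as $N\to\infty$. Given the number of complete records and that these indices are distinct, they have the same law under both priors. The total variation distance tends to zero, and hence $2\cE_n^\circ\geq\varepsilon^2/(4k^2)$.
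\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:event}]
An isolated list has margin one at zero prices. In the first case, therefore, $\eta_\infty=1$ and $\cE_n=1/2$.

Otherwise, let $b\geq1$ bound the lengths of all isolated lists. Fix an integer $r\geq1$ and put $N=|\cT|br^k+1$. Suppose a table of $N$ rows has margin greater than $k/r$. All its rows lie in $E$, and each has total price below $1-k/r$. Divide $[0,1)$ into $r$ equal intervals. More than $b$ rows share a pattern and have the prices of corresponding pieces in the same intervals. Every rainbow recombination of these rows has total price below one and nonpositive surplus, so it lies outside $E$. This contradicts the choice of $b$.

Thus $\eta(N)\leq k/r$. Apply Theorem~\ref{thm:main} with $r=\lceil n^{1/(k+3)}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
\emph{Upper estimate.}
After changing signs, assume $c$ is nondecreasing. For two lists of reals, use the supremum distance between their cumulative counting functions. In each column $j$, choose values for the missing entries that minimize the distance between the completed column and $(Z_{ij})_{i\leq n}$. Only their order relative to the data matters, so this is a finite choice. Let $\widehat\Pi$ consist of the records and the chosen cells, and put $\widehat U=V(\widehat\Pi)/n$.

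Fix $\gamma>0$. The law of $\widehat U$ depends only on $(P,F)$, so the records may be generated from a compatible population with $\E[c(X)]\geq U-\gamma$. Let $\Pi$ consist of the pieces of these $n$ latent rows. Then $V(\Pi)\geq\sum_ic(X_i)$, and $\E[V(\Pi)]\leq nU$ by Proposition~\ref{prop:pack}. Hence
\[
\E|V(\Pi)/n-U|\leq2\gamma+1/(2\sqrt n).
\]

Let $A_j$ be the distance between the latent column and the auxiliary sample. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E[A_j]\leq C\sqrt n$. By minimality, the chosen and latent lists of missing entries are within distance $2A_j$. Shifting ranks by $2A_j$ matches all but at most $2A_j$ entries of either list to weakly larger entries of the other. Monotonicity and Proposition~\ref{prop:pack}(b) give $|V(\widehat\Pi)-V(\Pi)|\leq2\sum_jA_j$. Let $\gamma\downarrow0$.

\emph{Lower estimate.}
For each $j$, choose values $a_j,b_j$ and a vector $u^j$ of the other coordinates with $c(u^j,a_j)=0$ and $c(u^j,b_j)=1$. Give mass $1/(2d)$ to the record $u^j$ that omits only $j$. For $0\leq\theta\leq1/(4d)$, give the complete records $b=(b_j)_j$ and $a=(a_j)_j$ masses $1/4+\theta$ and $1/4-\theta$. Set
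\[
R_j=\Bigl(\frac1{4d}-\theta\Bigr)\delta_{b_j}+\Bigl(\frac1{4d}+\theta\Bigr)\delta_{a_j}.
\]
The marginals do not depend on $\theta$. The mean score is point-identified, and it is affine in $\theta$ with slope $c(b)-c(a)-d\leq1-d$.

Take $\theta=\frac14\min\{1/d,1/\sqrt n\}$. The chi-squared divergence of one record from its law at zero is $8\theta^2$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Le Cam's two-point bound gives error at least $(d-1)\theta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FH}]
\emph{Upper endpoint.}
The minimum in \eqref{eq:FH} is attained in $\mathcal B$. To see this, write its objective as
\[
\sum_j\beta_j\Pp(j\notin S,D_j=1)+\E\Bigl[e\Bigl(1-\sum_{j\notin S}\beta_j\Bigr)_+\Bigr].
\]
Truncating each $\beta_j$ at one cannot increase it. If the coordinates then sum to more than $m+1$, scale them to sum to $m+1$. The first term cannot increase, and the second remains zero because $|S|\leq m$.

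For a minimizer $\beta^*\in\mathcal B$, one has $\widehat H^+-\overline H\leq|(\E_n-\E)\psi_{\beta^*}|$. Since $\psi_{\beta^*}\in[-m,1]$, the right side has mean at most $(m+1)/(2\sqrt n)$.

For the other direction, generate the records from a population that attains $\overline H$, and put $I=\prod_jD_j$. Define
\[
f_\beta=I\Bigl(1-\sum_{j\notin S}\beta_j\Bigr)-\sum_{j\in S}\beta_jD_j
=I\Bigl(1-\sum_j\beta_j\Bigr)-\beta\cdot v,
\qquad v_j=(1-I)D_j\ind\{j\in S\}.
\]
Then $f_\beta\leq\psi_\beta$. Since $I\leq D_j$, also $\beta\cdot q+\E[f_\beta]\geq\E[I]=\overline H$. Thus
\[
\overline H-\widehat H^+\leq G^+:=\sup_{\beta\in\mathcal B}|(\E_n-\E)f_\beta|.
\]
Now $|1-\sum_j\beta_j|\leq m$, $\|\beta\|_2^2\leq m+1$, and $\|v\|_2^2\leq m$. The Cauchy--Schwarz inequality gives
\[
\E[G^+]\leq\frac{m}{2\sqrt n}+\sqrt{\frac{m(m+1)}n}\leq\frac{3m+1}{2\sqrt n}.
\]
Adding the two deviations proves the error bound for $\widehat H^+$.

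\emph{Lower endpoint.}
Let $J^*$ attain the maximum in \eqref{eq:FH}. If $J^*\in\mathcal J$, then $\underline H-\widehat H^-\leq|(\E_n-\E)\chi_{J^*}|$, where $\chi_{J^*}\in[0,m]$. Otherwise the indicator $e\ind\{S^c\subseteq J^*\}$ has sample mean zero and population mean at least $\underline H$, so its sampling error bounds $\underline H-\widehat H^-$. Hence $\E[(\underline H-\widehat H^-)_+]\leq(m+1)/(2\sqrt n)$.

Next generate the records from a population that attains $\underline H$, again with $I=\prod_jD_j$. If $e=0$, let $v\in\{0,1\}^d$ mark the recorded zeros of $D$. If $e=1$, let it mark the first zero of $D$, if there is one. Put $g_J=I+\sum_{j\in J}v_j$. Then $\chi_J\leq g_J\leq m$ and $\E[g_J]-\sum_{j\in J}(1-q_j)\leq\underline H$. Every $J\in\mathcal J$ has $|J^c|\leq m$, so
\[
\widehat H^--\underline H\leq G^-:=\max_{|J^c|\leq m}|(\E_n-\E)g_J|.
\]
Write $g_J=g_{[d]}-\sum_{j\notin J}v_j$ and use $\|v\|_2^2\leq m$. This gives $\E[G^-]\leq3m/(2\sqrt n)$, and the error bound for $\widehat H^-$ follows.

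\emph{Coverage and optimality.}
Changing one latent row changes $G^+$ or $G^-$ by at most $(m+1)/n$. By McDiarmid's inequality, each exceeds $w$ with probability at most $\alpha/2$. The two noncoverage events depend only on the records, whose law is the same in both attaining populations. A union bound gives the coverage claim.

For $m\geq2$, apply the two-point construction in the proof of Theorem~\ref{thm:mono} to the first $m$ coordinates. Let every other $X_j$ be missing and equal to $x_j$. For $m=1$, do the same with the coordinates beyond the second, and take $q_1=q_2=1/2$. Record $D_1=1$ with probability $1/2$, $D_2=1$ with probability $1/4+\theta$, and $D_2=0$ otherwise. Then $\Pp(X\leq x)=1/4-\theta$, and the two-point bound applies with $\theta=1/(4\sqrt n)$. In both cases the probability is point-identified, so the lower bound holds for each endpoint.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
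(a) Let $|T|\leq1$, and suppose that four points of $E$ are $T$-isolated. Then $x_1^a=x_2^b$ whenever $a\neq b$, so all first and second coordinates equal one value $v$. Membership in $E$ forces every third coordinate to equal $v$. Every recombination is then $(v,v,v)\in E$, a contradiction. For $T=\{1,2\}$, any distinct points $(v,v,v)$ are isolated. Apply Corollary~\ref{cor:event}.

(b) Let $A=\{x:\sum_jx_j\geq1\}$. For each large $l$, choose a finite set
\[
\Lambda_l\subseteq\Bigl\{x\in[0,1]^d:\ \sum_jx_j=1-2^{-l},\quad\frac1{2l+1}\leq x_1\leq\frac1{2l}\Bigr\}
\]
whose points are more than $2^{1-l}$ apart in $\ell_1$ distance. A volume bound allows $|\Lambda_l|$ to be at least a $d$-dependent constant times $2^{l(d-1)}/l^2$. After small perturbations, no two points of $\Lambda=\bigcup_l\Lambda_l$ agree in any coordinate. Put $E=A\cup\Lambda$.

For large $l$ and $l'>l$, the ranges of $x_1$ on $\Lambda_l$ and $\Lambda_{l'}$ are also more than $2^{1-l}$ apart. The identity
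\[
\sum_j\max\{x_j,y_j\}=\frac12\Bigl(\sum_jx_j+\sum_jy_j+\|x-y\|_1\Bigr)
\]
therefore shows that the coordinatewise maximum of any two distinct points of $E$ lies in $A$.

A list that repeats a point $k$ times is not isolated. By repeated use of the Erd\H os--Szekeres theorem, any other sufficiently long list contains $2k+2$ distinct points that are monotone in every coordinate. Take each coordinate from a different one of the $k$ points at the end where that coordinate is larger. Take the empty record, if needed, from a middle point. This rainbow recombination dominates both middle points, so it lies in $A$. Isolated lists are thus bounded, and Corollary~\ref{cor:event} gives the upper estimate.

Now use $\Lambda_l$ as a table with any fixed pattern in $\cT$. Price each coordinate at its value and an empty record at zero. Every row has surplus $2^{-l}$. A rainbow recombination is not in $\Lambda$, and if it is in $A$ its price is at least one. Hence $\eta(N)\geq N^{-1/(d-1)-o(1)}$.

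Apply Theorem~\ref{thm:main} with $N=\lceil n^{(d-1)/(d-5)+\gamma}\rceil$ for a fixed $\gamma>0$. The margin is at least $n^{-1/(d-5)-\gamma/(d-1)-o(1)}$. The remainder is $n^{-1/(d-5)-\gamma/4+o(1)}$, which is of smaller order because $d-1>4$. Since $\gamma$ is arbitrary, the lower estimate follows.
\end{proof}

\end{document}
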